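# LEARNING MULTISCALE RANDOM ENVIRONMENTS THROUGH A SMALL WINDOW VIA ALMOST SURE UNIQUE CONTINUATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A reflecting diffusion with a known smooth diffusion matrix moves in an unknown random environment. It is observed at discrete times, in Gaussian noise, by a sensor that need only resolve the points of one arbitrarily small ball. We assume that the environment is a stationary sum of independent finite-range layers, plus a function with Lévy's modulus of continuity. This class contains the Brownian sheet and fractional Brownian fields of every Hurst index, in every dimension. We prove that the environment can be recovered uniformly on the whole domain, up to a constant, and that the resulting filter merges with the optimal filter almost surely in total variation. The main step is an almost sure unique continuation theorem, with the optimal time, for waves in these environments. Their Hölder exponent may be arbitrarily small.

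**Keywords and phrases:** Nonlinear filtering, random environment, unique continuation, Carleman estimate, renormalization, Gel'fand's inverse problem.

**AMS subject classification (2020):** Primary, 60G35, 35B60; Secondary, 60K37, 35R30, 62M20.

## 1 Introduction

We study the tracking of a diffusion in a random environment when most of that environment is never seen. Kouritzin, Sun and Xiong (2004) modelled a boat on a lake $D=(0,1)^d$ by the formal equation

$$dX_t=\tfrac12(\operatorname{div}a-a\nabla W)(X_t)\,dt+a^{1/2}(X_t)\,dB_t, \tag{1.1}$$

with conormal reflection at the shore. The environment $W$ is a continuous random function, their leading example being the Brownian sheet. The data are

$$Y_j=h(X_{j\varepsilon})+V_j,\qquad j\ge1, \tag{1.2}$$

where $\varepsilon>0$ is fixed and the $V_j$ are i.i.d. $N(0,\sigma_2)$ vectors, independent of $(W,X)$, with $\sigma_2$ positive definite. They recovered $W$ by deconvolving the invariant density, and then used the estimate in the filter. For this, $h$ must be one-to-one on the entire lake.

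Here we assume only that $h:\overline D\to\mathbb R^{d'}$ is a Borel map and that, for some open ball $U\subset D$,

$$h(x)\ne h(x')\quad\text{whenever }x\in U,\ x'\in\overline D\setminus\{x\}. \tag{1.3}$$

An example is $h(x)=x1_U(x)$, a camera that is blind outside $U$. Its only evidence about the rest of the lake is when and where the boat comes back. We show that this is enough when $a$ is smooth and $W$ belongs to a class containing the Brownian sheet and all fractional Brownian fields.

The data determine the heat kernel on $U\times U$, so we face an interior form of Gel'fand's inverse problem. For smooth coefficients it is solved by the boundary control method [cf. Belishev and Kurylev (1992), Helin, Lassas, Oksanen and Saksala (2018)]. That method rests on the unique continuation theorem of Tataru (1995) for waves. Honda and Lu (2026) reached Lipschitz metrics under a Ricci curvature bound.

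Below Lipschitz regularity, even elliptic unique continuation is delicate. For $d\ge3$ it fails for Hölder matrices [Miller (1974)]. For a scalar coefficient such as $e^{-W}$, Jeznach (2025) proved it for Hölder exponents above $2/3$ and asked about smaller ones. The best exponent that we know of is $1/2$, obtained in arXiv:2612.10207, Theorem 1.2 [cf. also arXiv:2612.17170]. The Brownian sheet just misses this regularity, and a fractional Brownian field of small index misses it widely.

Our main result is that randomness gives continuation from open sets at every positive exponent, for waves as well as for elliptic equations. The symbol arising in a Carleman estimate vanishes on a set of codimension two. Near so thin a set, a centred random perturbation has enough cancellation to keep its effective strength from growing with the length scale. We can therefore remove the environment scale by scale, absorbing the averages into a deterministic symbol.

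Several ingredients have predecessors. The smallness of random potentials between narrow spectral cutoffs, and the subtraction of averages, appear in Schlag, Shubin and Wolff (2002) and Bourgain (2003). Black, Drogin and Hernández (2025) use the noncommutative Khintchine inequality for weak disorder. Haberman and Tataru (2013) exploit codimension two by averaging over Carleman weights. Division by a smooth approximation of the coefficient, followed by a negative-norm estimate, is used in arXiv:2612.10207. Our treatment of time adapts Tataru (1995) and Laurent and Léautaud (2019), and our last iteration is of Osgood type, as in Jeznach (2025).

Section 2 defines the environments and states the continuation theorem. Section 3 recovers the environment, and Section 4 treats the filter. The continuation theorem is proved in the Appendix.

## 2 Unique continuation in random environments

Let $a$ be smooth, symmetric and positive definite on $\overline D$. For $W\in C(\overline D)$ set

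$$W^\circ=W+\ln\int_De^{-W}dx,\qquad d\mu=e^{-W^\circ}dx.$$

Let $L\ge0$ be the self-adjoint operator on $L^2(\mu)$ given by the form $\int\nabla u\cdot a\nabla v\,d\mu$ on $H^1(D)$. Given $W$, the signal is the stationary diffusion with semigroup $e^{-tL/2}$. We regard $a,h,\varepsilon,\sigma_2$ as known and write $\mathcal Y_n=\sigma(Y_1,\dots,Y_n)$.

Let $k_W(x,x')$ be the transition density over time $\varepsilon$. We use the standard fact that

$$k_W>0\text{ on }\overline D^2,\quad\text{and }W\mapsto k_W\text{ is continuous from }C(\overline D)\text{ to }C(\overline D^2). \tag{2.1}$$

Indeed, after even reflection in the faces of $D$, the estimates of Nash (1958) and Aronson (1967) give Hölder bounds and positive lower bounds, uniformly over bounded sets of $W$. Uniform convergence of environments gives strong convergence of semigroups, and the Arzelà–Ascoli theorem applies.

A *cascade* is a sum $Z=\sum_{k\ge0}Z_k$ of independent stationary random fields on $\mathbb R^d$ with the following properties. For deterministic constants $C$ and $\alpha\in(0,1)$,

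$$|Z_k|\le C2^{-\alpha k},\qquad |Z_k(x)-Z_k(x')|\le C2^{(1-\alpha)k}|x-x'|, \tag{2.2}$$

and the restrictions of $Z_k$ to two sets more than $C2^{-k}$ apart are independent.

A random environment is *admissible* if it has the law of $Z+W_0$ on $\overline D$, where $Z$ is a cascade and

$$|W_0(x)-W_0(x')|\le C'\sqrt{s\ln(1/s)}\quad\text{for }|x-x'|\le s\le\tfrac12. \tag{2.3}$$

The finite constant $C'$ may be random, and $W_0$ may depend on $Z$ in any way.

**Examples.** The Brownian sheet satisfies (2.3) by Orey and Pruitt (1973), so it is admissible with $Z=0$.

For a fractional Brownian field of index $H\in(0,1)$, take a white noise $\mathsf w$ on $\mathbb R^d\times(0,\infty)$ and a nonzero radial $\chi\in C_c^\infty(\mathbb R^d)$. Put

$$F_k(x)=\int_{2^{-k-1}}^{2^{-k}}\int\chi\Big(\frac{x-x'}s\Big)s^{H-(d+1)/2}\,\mathsf w(dx'\,ds),\qquad k\in\mathbb Z.$$

By scaling, the Gaussian field $\sum_k(F_k-F_k(0))$ has increment variance $c|x-x'|^{2H}$. The sum over $k<0$ is locally Lipschitz. Fix $0<\alpha<H$ and, for $k\ge0$, set

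$$E_k=\{|F_k|+2^{-k}|\nabla F_k|\ge2^{-\alpha k}\},\qquad Z_k=F_k\min\{1,2^k\operatorname{dist}(\cdot,E_k)\}.$$

These fields form a cascade. The probability that $E_k$ meets a given bounded set is at most $C2^{kd}\exp(-c4^{(H-\alpha)k})$. Almost surely, then, $Z_k=F_k$ on $\overline D$ for all large $k$. The fractional Brownian field thus differs from $Z$ by a Lipschitz function, and is admissible.

Let $\mathsf d$ be the distance of the Riemannian metric $a^{-1}$, with balls $B(x,R)$. Call such a ball *normal* if $\exp_x$ maps a neighbourhood of the closed tangent ball of radius $R$ diffeomorphically into $D$.

We say that $W$ has the *continuation property* if the following holds for every normal ball $B(x_0,R)$ and every $\epsilon\in(0,R)$. Whenever a bounded continuous $u:\mathbb R\to H^1(B(x_0,R))$ is a weak solution of

$$e^{-W}\partial_t^2u=\operatorname{div}(e^{-W}a\nabla u) \tag{2.4}$$

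and vanishes on $(-R,R)\times B(x_0,\epsilon)$, we have $u(0)=0$ on $B(x_0,R)$.

**Theorem 1.** *Almost every realization of a cascade $Z$ has the following property. For every smooth positive definite $a$ and every $W_0$ satisfying (2.3), the function $Z+W_0$ has the continuation property.*

**Remark 1.** Take $u$ independent of $t$. It follows that, almost surely, every weak solution of $\operatorname{div}(e^{-W}a\nabla u)=0$ in a connected open subset of $D$ is zero if it vanishes on a ball. This includes fractional Brownian $W$ with $H<1/2$ in dimensions $d\ge3$. We make no claim about vanishing to infinite order at a point.

## 3 Nonparametric estimation of the environment

**Theorem 2.** *Assume (1.3).*

*(i) If $W$ and $\widetilde W$ have the continuation property and give the same law of $(Y_1,Y_j)$ for every $j$, then $W^\circ=\widetilde W^\circ$ on $\overline D$.*

*(ii) If $W$ is admissible, there are $\mathcal Y_n$-measurable random functions $\Theta_n\in C(\overline D)$ such that*

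$$\lim_{n\to\infty}\|\Theta_n-W^\circ\|_\infty=0\quad\text{almost surely.}$$

*Their construction uses the law of the cascade, but no information about $W_0$.*

**Proof.** (i) We use the boundary control method, and identify $L^2(E)$ with the functions vanishing off $E$.

Dividing characteristic functions removes the noise, so the laws of $(h(X_0),h(X_{j\varepsilon}))$ agree in the two models. For Borel $E\subset U$, the set $h(E)$ is Borel by the Lusin–Souslin theorem, and $h^{-1}(h(E))=E$ by (1.3). Hence

$$\langle f,\Phi(L)g\rangle_\mu=\langle f,\Phi(\widetilde L)g\rangle_{\widetilde\mu},\qquad f,g\in L^2(U), \tag{3.1}$$

for $\Phi(s)=e^{-j\varepsilon s/2}$, $j\ge0$. Signed measures on $[0,1]$ are determined by their moments, so (3.1) holds for all bounded Borel $\Phi$.

Let $\mathcal H$ be the closed span of the vectors $\Phi(L)f$ with $f\in L^2(U)$. The rule $J\Phi(L)f=\Phi(\widetilde L)f$ defines an isometry $J:\mathcal H\to L^2(\widetilde\mu)$. Taking $\Phi=1_{\{0\}}$ and $f=1_U$, and using $\mu(U)=\widetilde\mu(U)$, gives $1\in\mathcal H$ and $J1=1$.

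For a normal ball and any $0<\epsilon_0<R$, we claim that

$$L^2(B(x,R))=\overline{\operatorname{span}}\{\cos(t\sqrt L)f:\ f\in L^2(B(x,\epsilon)),\ 0<\epsilon\le\epsilon_0,\ |t|+\epsilon\le R\}. \tag{3.2}$$

The inclusion $\supset$ is finite speed of propagation, whose usual energy proof does not differentiate $W$. Conversely, let $g\in L^2(B(x,R))$ be orthogonal to the right side. Then $\cos(t\sqrt L)g$ vanishes on $B(x,\epsilon)$ for $|t|<R-\epsilon$. Convolution in time with a mollifier supported in $(-\epsilon,\epsilon)$ gives a bounded continuous $H^1$-valued solution of (2.4). By the continuation property it vanishes on $B(x,R-2\epsilon)$ at time zero. Letting $\epsilon\to0$ gives $g=0$.

Call an open set $O$ *good* if $L^2(O)\subset\mathcal H$ and $J$ is the identity on $L^2(O)$. The set $U$ is good, and unions of good sets are good. Let $O$ be the largest one.

Suppose that $z\in D\cap\partial O$. Choose $R$ so that $B(x,2R)$ is normal for all $x\in B(z,2R)$, and take $x_0\in O\cap B(z,R)$. By (3.2), applied in both models, $J$ maps $L^2(B(x,r))$ onto itself for $x\in O\cap B(x_0,R)$ and $r\le2R$. The same holds for $L^2(E)$ when $E$ is a finite intersection of such balls. Since $1_E$ is the orthogonal projection of $1$ onto $L^2(E)$, we get $J1_E=1_E$.

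These balls generate the Borel sets of $B(x_0,R)$. Indeed, the functions $\mathsf d(x,\cdot)$ separate its points, because the gradient of $\frac12\mathsf d(\cdot,x')^2$ at $x_0$ is $-\exp_{x_0}^{-1}x'$. By the $\pi$–$\lambda$ theorem, $B(x_0,R)$ is good. It contains $z$, a contradiction. Hence $O=D$, and $\mu(E)=\|1_E\|_\mu^2=\widetilde\mu(E)$ for every Borel $E$.

(ii) By inner regularity, choose increasing compact sets $\mathcal C_m$ of sequences $(Z_k)$ for which Theorem 1 holds, with probabilities tending to one. Let $\mathcal K_m$ consist of the functions $(Z+W_0)^\circ$ with $(Z_k)\in\mathcal C_m$, $\|W_0\|_\infty\le m$ and $C'\le m$. Each $\mathcal K_m$ is compact in $C(\overline D)$, and almost surely $W^\circ$ lies in one of them.

Choose a sequence of functions $f_i(Y_1,\dots,Y_i)$, bounded by one, whose expectations determine the law of the observations. Put $M(W)=(2^{-i}\mathbb E_Wf_i)_i\in\ell^2$. The map $M$ is continuous by (2.1), and injective on each $\mathcal K_m$ by (i). Define

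$$\widehat M_N=\Big(1_{\{i\le N\}}\frac{2^{-i}}N\sum_{j=0}^{N-1}f_i(Y_{j+1},\dots,Y_{j+i})\Big)_i.$$

The positivity in (2.1) gives exponential mixing, so $\mathbb E_W\|\widehat M_N-M(W)\|^2\le C_W/N$. Along powers of two, therefore, $\|\widehat M_N-M(W)\|\le N^{-1/4}$ eventually, almost surely.

Let $N$ be the largest power of two with $2N\le n$. Take the least $m\le N$ for which $\min_{\mathcal K_m}\|M-\widehat M_N\|\le N^{-1/4}$, and let $\Theta_n$ be a measurable minimizer. If there is no such $m$, set $\Theta_n=0$. If $W^\circ\in\mathcal K_{m_0}$, then eventually $\Theta_n\in\mathcal K_{m_0}$ and $\|M(\Theta_n)-M(W)\|\le2N^{-1/4}$. Compactness and injectivity give $\Theta_n\to W^\circ$. ∎

**Remark 2.** The theorem gives no rate, and the estimator is not offered as a practical algorithm. We do not know whether (i) holds for all continuous environments.

## 4 Approximate filters over long time intervals

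Put $\varsigma_j(x)=\exp\{h(x)^T\sigma_2^{-1}Y_j-\frac12h(x)^T\sigma_2^{-1}h(x)\}$. The optimal filter $\Pi_j$ is the conditional law of $X_{j\varepsilon}$ given $\mathcal Y_j$ and $W$. It satisfies

$$\Pi_j(dx)\ \propto\ \varsigma_j(x)\Big(\int k_W(x',x)\,\Pi_{j-1}(dx')\Big)dx. \tag{4.1}$$

Define $\widehat\Pi_j$, from any initial law, by the same recursion with $k_{\Theta_j}$ in place of $k_W$. Let $\overline\Pi_j$ be the conditional law of $X_{j\varepsilon}$ given $\mathcal Y_j$ alone.

**Theorem 3.** *If (1.3) holds and $W$ is admissible, then*

$$\|\widehat\Pi_j-\Pi_j\|_{TV}\to0\ \text{ almost surely},\qquad \mathbb E\|\overline\Pi_j-\Pi_j\|_{TV}\to0.$$

**Proof.** As in Atar and Zeitouni (1997), we use Hilbert's projective distance $\Delta_j=\operatorname{osc}\ln(d\widehat\Pi_j/d\Pi_j)$, which is finite for $j\ge1$. By Birkhoff (1957), a kernel bounded between positive constants contracts this distance by a factor $\kappa<1$. Multiplication by $\varsigma_j$ and normalization leave it unchanged. Thus

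$$\Delta_j\le\kappa\Delta_{j-1}+2\|\ln(k_{\Theta_j}/k_W)\|_\infty,$$

where $\kappa$ depends only on $W$. The last term tends to zero by Theorem 2 and (2.1). Hence $\Delta_j\to0$, which proves the first claim.

Since $\overline\Pi_j=\mathbb E[\Pi_j\mid\mathcal Y_j]$ and $\widehat\Pi_j$ is $\mathcal Y_j$-measurable, Jensen's inequality gives $\mathbb E\|\overline\Pi_j-\Pi_j\|_{TV}\le2\mathbb E\|\widehat\Pi_j-\Pi_j\|_{TV}\to0$. ∎

## Appendix: Proof of Theorem 1

Throughout, $\hbar=2^{-n}$ with $n$ large. We write $\|\cdot\|_{\pm1}$ for the norms of $H^{\pm1}(\mathbb R^d)$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Fourier multipliers are identified with their symbols. Randomness is used only in Lemma 1.

### A.1 Removing the cascade

In the variable $y=x/\hbar$, put

$$\omega(y)=\sum_{k\ge n}Z_k(\hbar y),\qquad b(y)=\tfrac12\nabla_y\sum_{k<n}Z_k(\hbar y).$$

Both are $O(\hbar^\alpha)$. Take a constant positive definite matrix $a_0$, a vector $\theta\in\mathbb R^d$ and $\zeta\in\mathbb C$ with

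$$|\zeta|<\theta\cdot a_0\theta. \tag{A.1}$$

Consider the operator from $H^1$ to $H^{-1}$ given by

$$Q=(\nabla-\theta-b)\cdot e^{-\omega}a_0(\nabla-\theta+b)-e^{-\omega}\zeta. \tag{A.2}$$

It is a locally Lipschitz function of its coefficients in the supremum norm. For $\omega=b=0$ it is the multiplier $p_0=(i\xi-\theta)\cdot a_0(i\xi-\theta)-\zeta$.

In the next lemma, $\|\cdot\|_*$ is the operator norm on elements supported in the ball $\mathbb B=\{|y|\le\hbar^{-2}\}$.

**Lemma 1.** *Almost surely, for every compact set of parameters satisfying (A.1) and all large $n$, each corresponding $Q$ satisfies*

$$A_1QA_2=p+\mathcal R.$$

*Here $A_1$ acts on $H^{-1}$, $A_2$ acts on $H^1$, and $p$ is a multiplier. All three enlarge supports by at most $\hbar^{-1/2+\alpha/8}$, and*

$$\|A_i-I\|_*\le\hbar^{\alpha/8},\qquad\|\mathcal R\|_*\le\hbar^{1/2+\alpha/8},\qquad|p-p_0|+|\nabla(p-p_0)|\le\hbar^{\alpha/8}\langle\xi\rangle^2.$$

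**Proof.** Fix a compact parameter set. All estimates will be uniform on it. Put $g=\hbar^{\alpha/2}$, and let $\ell_*$ be a power of two comparable to $g^{1/2}\hbar^{-1/2}$. The lengths $\ell,\lambda$ below are powers of two in $[1,\ell_*]$.

*Step 1: local operators.* Let $\mathcal F_\ell(E)$ be generated by $Z_k(\hbar y)$ for $y\in E$ and $2^{-k}\le\hbar\ell$. Such σ-fields are independent for sets separated by a large multiple of $\ell$.

Call a random operator $R$ *$\ell$-local* if it is a translation-covariant function of the cascade and has the following property. For $w$ supported in $E$, the element $Rw$ is supported in the $C\ell$-neighbourhood $E'$ of $E$ and is $\mathcal F_\ell(E')$-measurable. Here $C$ does not depend on $n$. Products of $\ell$-local operators are $\ell$-local, with a larger $C$. All the operators we construct have deterministically bounded norms for each $n$, so their weak expectations exist.

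Write $R\prec v$ if

$$(\mathbb E\|R\|_*^m)^{1/m}\le C_{m,\epsilon}\hbar^{-\epsilon}v\quad\text{for all }m\ge1,\ \epsilon>0.$$

We use the same notation for numbers. By stationarity and a partition of unity, replacing $\mathbb B$ by a fixed multiple does not change this relation. Hölder's inequality then shows that such bounds multiply under composition of local operators.

If $R:H^1\to H^{-1}$ is $\ell$-local and $R\prec g/\ell$, then $\Sigma=\mathbb ER$ is a multiplier with kernel supported in $|y|\le C\ell$. A partition of unity at scale $\hbar^{-2}$ bounds its full norm by $C\|\Sigma\|_*$. Its symbol is reproduced by convolution with a Schwartz function at scale $1/\ell$. Hence

$$\sup_\xi\langle\xi\rangle^{-2}\big(\ell|\Sigma(\xi)|+|\nabla\Sigma(\xi)|\big)\prec g. \tag{A.3}$$

*Step 2: an approximate inverse.* Let $p$ be a deterministic $\lambda$-local multiplier with $|p-p_0|+|\nabla(p-p_0)|=o(1)\langle\xi\rangle^2$. The function $\tilde p=p/\langle\xi\rangle^2$ is uniformly bounded and Lipschitz. Put

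$$\nu=1+\lambda|\tilde p|,\qquad G_0=\langle\xi\rangle^{-2}\frac{\overline{\tilde p}}{|\tilde p|^2+\lambda^{-2}}.$$

Then $|\nabla G_0|\le C\lambda^2\langle\xi\rangle^{-2}\nu^{-2}$ and $\nu(\xi)\le(1+C\lambda|\xi-\xi'|)\nu(\xi')$.

Let $G$ be the convolution of $G_0$ with $\lambda^d\rho(\lambda\,\cdot)$, where $\rho$ is a Schwartz function with integral one and compactly supported Fourier transform. The two preceding bounds give $|G-G_0|\le C\lambda\langle\xi\rangle^{-2}\nu^{-2}$. So $G$ and $\Lambda=1-pG$ are $\lambda$-local, and

$$|G|\le C\lambda\langle\xi\rangle^{-2},\qquad|\Lambda|\le C/\nu. \tag{A.4}$$

Fix a frequency ball outside which $|\tilde p|\ge c$, and let $\Lambda_0$ be $\Lambda$ times its indicator. Then $|\Lambda-\Lambda_0|\le C/\lambda$. We claim that, for every cube $E$ of side $C\ell$,

$$\|\Lambda_0f\|_{H^1(E)}+\|\Lambda_0^*f\|_{H^1(E)}\le\kappa\|f\|_{L^2},\qquad\kappa=C\sqrt n\,\ell/\lambda. \tag{A.5}$$

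The gradients of $\operatorname{Re}p_0$ and $\operatorname{Im}p_0$ are dependent only if $\xi=s\theta$ for some real $s$. There $p_0=(is-1)^2\theta\cdot a_0\theta-\zeta\ne0$, by (A.1). By compactness, the frequency ball is therefore covered by a bounded number of cubes of two kinds.

On a cube of the first kind $|p|\ge c$, so $|\Lambda_0|\le C/\lambda$. On a cube of the second kind there are two coordinates $i,j$ such that $|p(\xi)-p(\xi')|\ge c|\xi-\xi'|$ whenever $\xi,\xi'$ differ only in those coordinates. On each two-dimensional slice, the set $\{|p|\le s\}$ then has area at most $Cs^2$. Consequently $\int|\Lambda_0|^2d\xi_i\,d\xi_j\le Cn\lambda^{-2}$ on each slice.

Apply the Cauchy–Schwarz inequality in $(\xi_i,\xi_j)$ and Plancherel's theorem in the other variables. Integrating $(y_i,y_j)$ over a square of side $C\ell$ gives (A.5). Derivatives cost only a constant, since the frequencies are bounded.

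*Step 3: cancellation.* We show that, for $K:H^1\to H^{-1}$ and $\ell\le\lambda$,

$$K\text{ is }\ell\text{-local},\quad\mathbb EK=0,\quad K\prec g/\ell\qquad\Longrightarrow\qquad\Lambda K\Lambda\prec g/\lambda. \tag{A.6}$$

Take a smooth partition of unity $(\chi_i)$ on a grid of mesh $\ell$. Since $\Lambda$ is local, we may replace $K$ by $\sum_iK\chi_i$, keeping only those $\chi_i$ whose supports meet $2\mathbb B$. The terms containing $\Lambda-\Lambda_0$ are $\prec g/(\ell\lambda)$. It remains to bound the sum of the operators $K_i=\Lambda_0K\chi_i\Lambda_0$ on $L^2$.

Choose cutoffs $\tilde\chi_i$ at scale $\ell$, with bounded overlap, such that $K\chi_i=\tilde\chi_iK\chi_i\tilde\chi_i$. As maps from $L^2$ to $H^1$, the operators $\tilde\chi_i\Lambda_0$ have norm at most $C\kappa$ and squared Hilbert–Schmidt norm at most $C\ell^d$. They also satisfy $\sum_i\|\tilde\chi_i\Lambda_0f\|_1^2\le C\|f\|_{L^2}^2$. The same is true with $\Lambda_0^*$.

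With $\Xi=\max_i\|K\chi_i\|\prec g/\ell$, it follows that

$$\Big\|\sum K_i^*K_i\Big\|+\Big\|\sum K_iK_i^*\Big\|\le C\kappa^2\Xi^2,\qquad\operatorname{tr}\sum K_i^*K_i\le C\hbar^{-2d}\kappa^2\Xi^2.$$

The inequality of Lust-Piquard (1986) states that, for independent signs $\epsilon_i$ and the Schatten norm of order $m\ge2$,

$$\Big(\mathbb E_\epsilon\Big\|\sum\epsilon_iK_i\Big\|_{S_m}^m\Big)^{1/m}\le C_m\max\Big\{\Big\|\Big(\sum K_i^*K_i\Big)^{1/2}\Big\|_{S_m},\ \Big\|\Big(\sum K_iK_i^*\Big)^{1/2}\Big\|_{S_m}\Big\}.$$

The right side is at most $C_m\hbar^{-2d/m}\kappa\Xi$. Split the indices into a bounded number of well separated classes. Within each class the $K_i$ are independent and centred. Symmetrizing and taking $m$ arbitrarily large gives $\sum K_i\prec\kappa g/\ell$, which proves (A.6).

*Step 4: induction on scales.* The layer with $2^{-k}=\hbar\ell$ contributes at most $C(\hbar\ell)^\alpha/\ell\le Cg/\ell$ to $b$. The layers with $2^{-k}>\hbar\ell_*$ contribute at most $Cg/\ell_*$ in total. Delete the latter from $b$, and call the resulting operator $Q'$.

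We construct, for increasing $\lambda$, identities

$$A_1Q'A_2=p+\sum_{\lambda\le\ell\le\ell_*}R_\ell \tag{A.7}$$

with the following properties:

- each $R_\ell$ is $\ell$-local and $R_\ell\prec g/\ell$;
- $A_1,A_2$ are $\lambda$-local and $A_i-I\prec g^{1/2}$;
- $p$ is deterministic and $\lambda$-local, and $\sup\langle\xi\rangle^{-2}(|p-p_0|+|\nabla(p-p_0)|)\prec g$.

For $\lambda=1$, take $A_i=I$ and $p=p_0$. The $R_\ell$ are the increments obtained by inserting first $\omega$ and then the layers of $b$, from fine to coarse.

Suppose (A.7) holds, and let $\lambda<\lambda'\le\min(g^{-1/2}\lambda,\ell_*)$. Put

$$p'=p+\sum_{\lambda\le\ell<\lambda'}\mathbb ER_\ell,\qquad K=\sum_{\lambda\le\ell<\lambda'}(R_\ell-\mathbb ER_\ell)\prec g/\lambda.$$

By (A.3), $p'$ satisfies the required bound. Construct $G,\Lambda$ for $p'$ at length $\lambda'$, and set

$$A_1'=I-\Lambda KG,\qquad A_2'=I-GK.$$

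These are $\lambda'$-local, and $A_i'-I\prec g\lambda'/\lambda\le g^{1/2}$. Since $p'G=Gp'=I-\Lambda$,

$$A_1'(p'+K)A_2'=p'+\Lambda K\Lambda+\Lambda K(I-\Lambda)GK+(A_1'KA_2'-K).$$

Applying (A.6) to each summand of $K$ gives $\Lambda K\Lambda\prec g/\lambda'$. The last two terms are $\prec g^2\lambda'/\lambda^2\le g/\lambda'$. All three are $\lambda'$-local. For $\ell\ge\lambda'$, the operator $A_1'R_\ell A_2'$ is $\ell$-local and $\prec g/\ell$. Thus (A.7) holds at $\lambda'$, with $A_1'A_1$ and $A_2A_2'$.

We reach $\ell_*$ in a number of steps bounded in terms of $\alpha$, so the constants remain independent of $n$. Restoring the deleted layers gives a remainder $\mathcal R\prec g/\ell_*\le C\hbar^{1/2+\alpha/4}$.

By Markov's inequality, the asserted bounds hold, with a factor $1/2$ to spare, outside an event of probability $O(\hbar^m)$ for every $m$. Apply the Borel–Cantelli lemma to $\hbar$-nets of the parameter set. Passing to the nearest net point changes $Q$ and $p_0$ by $O(\hbar)$. Finally, exhaust (A.1) by countably many compact sets. ∎

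### A.2 A Carleman estimate

Fix a realization for which Lemma 1 holds. Fix also $a$, $W_0$, a normal ball $B(x_0,R)$ and $\beta_0\in(\frac12,1)$. Write $\gamma=e^{-Z-W_0}$. Choose $q\in(0,1)$ and $\eta>0$ with

$$\beta_1:=q^{-1}(\beta_0+q^{-1}\sqrt{2\eta})<1.$$

Put $\sigma=(1-\beta_1^2)/400$ and

$$M=\operatorname{diag}(1,-\sigma,\dots,-\sigma),\qquad\psi(x)=-x_1+\tfrac12x\cdot Mx.$$

Writing $B_\varrho$ for the Euclidean ball about $0$, choose $\varrho\le1/4$ so that

$$\nabla\psi\cdot M\nabla\psi-100\sigma\ge(1+\beta_1^2)/2\quad\text{on }B_\varrho. \tag{A.8}$$

Set $r=r_n=c_*/n$ and $\tau=\tau_n=r/\hbar$, with $c_*\in(0,1]$ chosen below. A *chart* is a substitution $(t,x)\mapsto(t_*+rt,x_*+rEx)$, where $x_*\in B(x_0,\beta_0^2R)$ and $EE^T=a(x_*)$. We keep the letters $u,\gamma,a$ for the transformed objects, so $|a-I|+|\nabla a|\le Cr$ on $B_1$.

All estimates are uniform over charts. The sign $\lesssim$ allows a factor $C\tau^C$. Put $\|v\|_{\psi,O}=\|e^{\tau\psi}(|v|+|\nabla v|)\|_{L^2(O)}$.

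**Lemma 2.** *If $c_*$ is small, the following holds for large $n$. Let $T$ be an operator on $\ell^2$ with*

$$\|T\|\le\beta_1^2,\qquad\|[T^*,T]\|\le8\beta_1^2/\tau. \tag{A.9}$$

*If $v\in H^1(B_\varrho;\ell^2)$ satisfies $\tau^{-2}\operatorname{div}(\gamma a\nabla v)=\gamma(Tv+F)$, then*

$$\|v\|_{\psi,B_{\varrho/2}}\lesssim\|e^{\tau\psi}F\|_{L^2(B_\varrho)}+\|v\|_{\psi,B_\varrho\setminus B_{\varrho/2}}.$$

**Proof.** We work in $y=\tau x$. This differs from the variable of Lemma 1 by an affine map of bounded distortion, which changes its bounds only by constants. Put $\vartheta(y)=(\nabla\psi)(y/\tau)$ and

$$P=(\nabla-\vartheta-b)\cdot e^{-\omega}a(\nabla-\vartheta+b)-e^{-\omega}T.$$

We first prove that, for some $c_0\in(0,1)$ depending only on $d$ and $\beta_1$,

$$\|Pw\|_{-1}\ge c_0\tau^{-1/2}\|w\|_1\quad\text{if }\operatorname{supp}w\subset B_{\varrho\tau}. \tag{A.10}$$

Suppose that this fails for arbitrarily large $n$. In Steps 1–3, constants $C$ depend only on $d$, while $O(\cdot)$ and $o(\cdot)$ may depend on $c_0$.

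*Step 1: localization.* Take a partition $\sum\chi_i^2=1$ at scale $\tau^{1/2}/c_0$. We have

$$\sum\|\chi_iw\|_1^2\ge\|w\|_1^2,\qquad\sum\|P\chi_iw\|_{-1}^2\le C\|Pw\|_{-1}^2+Cc_0^2\tau^{-1}\|w\|_1^2.$$

Replacing $w$ by one of its pieces, we may assume that its support has diameter $O(\tau^{1/2})$ and that $\|Pw\|_{-1}\le Cc_0\tau^{-1/2}\|w\|_1$.

Next write $T=T_1+iT_2$ with $T_1,T_2$ self-adjoint, so $\|[T_1,T_2]\|\le4/\tau$. Take a real $\chi\in C_c^\infty(-1,1)$ with $\int\chi^2=1$. With $s=\tau^{-1/2}/c_0$, put

$$J_\zeta=\chi\Big(\frac{T_2-\operatorname{Im}\zeta}s\Big)\chi\Big(\frac{T_1-\operatorname{Re}\zeta}s\Big).$$

Integrating against $s^{-2}$ times area measure on $\mathbb C$, we have in either Sobolev norm

$$\int\|J_\zeta w\|^2=\|w\|^2,\qquad\int\|[T,J_\zeta]w\|^2\le\frac{Cc_0^2}\tau\|w\|^2,\qquad\int\|(T-\zeta)J_\zeta w\|^2\le Cs^2\|w\|^2.$$

The first identity is the spectral theorem. For the second, expand $\chi$ in a Fourier integral, use Plancherel's theorem in $\operatorname{Re}\zeta$ or $\operatorname{Im}\zeta$, and note that $\|[T_j,e^{itT_k/s}]\|\le4|t|/(\tau s)$. The third follows from the same commutator bounds and the support of $\chi$.

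The operator $J_\zeta$ commutes with every term of $P$ except the last. Averaging $\|PJ_\zeta w\|_{-1}^2+c_0^4\|(T-\zeta)J_\zeta w\|_1^2$ therefore yields a $\zeta$ and a new $w$, with no larger support, such that

$$\|w\|_1=1,\qquad\|Pw\|_{-1}\le Cc_0\tau^{-1/2},\qquad\|(T-\zeta)w\|_1=O(\tau^{-1/2}). \tag{A.11}$$

*Step 2: reduction to a multiplier.* Choose $y_0\in\operatorname{supp}w$, and let $\theta,a_0$ be the values of $\vartheta,a$ there. We have $|\zeta|\le\beta_1^2+o(1)$ and $a_0=I+o(1)$. By (A.8), the parameters stay in a compact subset of (A.1). Let $Q$ be the operator (A.2), and put

$$\mathcal E=-\frac2\tau M(y-y_0)\cdot(\nabla-\theta)-(T-\zeta).$$

On the support of $w$ we have $\vartheta-\theta=O(\tau^{-1/2})$ and $a-a_0=O(r\tau^{-1/2})$. Since $r,\omega,b=o(1)$, expanding $P$ gives

$$Pw=Qw+\mathcal Ew+o(\tau^{-1/2})\quad\text{in }H^{-1}.$$

In particular $\|Qw\|_{-1}=O(\tau^{-1/2})$.

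Apply Lemma 1 and put $w'=\sum_{j<m}(I-A_2)^jw$, with a fixed $m\ge8/\alpha$. Then $w'=w+o(1)$ and $A_2w'=w+O(\hbar)$ in $H^1$. Since $\tau=\hbar^{-1+o(1)}$, the support of $w'$ is within $O(\tau^{1/2})$ of $y_0$. Moreover

$$pw'=A_1QA_2w'-\mathcal Rw'=Qw+o(\tau^{-1/2}).$$

The operator $A_2$ commutes with $T$, so (A.11) and the support bound give $\mathcal E(w'-w)=o(\tau^{-1/2})$. With $N=p+\mathcal E$, we conclude that

$$\|Nw'\|_{-1}\le(Cc_0+o(1))\tau^{-1/2}.$$

Let $f$ be the convolution of $w'$ with a fixed smooth, compactly supported probability density whose Fourier transform has modulus at least $1/2$ on $|\xi|\le4$. The commutator of this convolution with $N$ is $O(1/\tau)$. Hence

$$\|Nf\|_{L^2}\le(Cc_0+o(1))\tau^{-1/2}. \tag{A.12}$$

For $|\xi|\ge4$ we have $|p|\ge|\xi|^2/2$, so these frequencies carry $o(1)$ of the $H^1$ norm of $w'$. It follows that $\|f\|_{L^2}\ge1/9$ and $\|\nabla f\|_{L^2}\le10\|f\|_{L^2}$. Every fixed Sobolev norm of $f$ is bounded.

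*Step 3: a positive commutator.* Put $\mathsf c(\xi)=-2M(i\xi-\theta)$. Since $[y_j,p]=i\partial_jp$,

$$[N^*,N]=\frac2\tau\operatorname{Re}(i\,\overline{\mathsf c}\cdot\nabla p)+[T^*,T]+\tau^{-2}\mathcal D,$$

where $\mathcal D$ is a differential operator of order at most one with coefficients $O(1+|y-y_0|)$. By Lemma 1, $\nabla p=2i(i\xi-\theta)+o(1)\langle\xi\rangle^2$. The first term is therefore

$$\frac8\tau(\xi\cdot M\xi+\theta\cdot M\theta)+o(\tau^{-1})\langle\xi\rangle^3.$$

Using (A.8) and (A.9), we obtain

$$\|Nf\|_{L^2}^2\ge\langle[N^*,N]f,f\rangle\ge\frac{4(1-\beta_1^2)}\tau\|f\|_{L^2}^2-o(\tau^{-1}).$$

For small $c_0$ this contradicts (A.12), and (A.10) is proved.

*Step 4: restoring $W_0$.* Let $W_0^\hbar$ be a mollification of $W_0$ at the original length scale $\hbar$, and put

$$\mathsf m=\exp\Big\{-\tfrac12\Big(W_0^\hbar+\sum_{k<n}Z_k\Big)\Big\}.$$

In the variable $y$,

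$$e^{\tau\psi}\mathsf m^{-1}\{\operatorname{div}(\gamma a\nabla v)-\gamma Tv\}=P'(e^{\tau\psi}\mathsf mv).$$

Here $P'$ is $P$ with $\omega$ replaced by $\omega+W_0-W_0^\hbar$ and $b$ by $b+\frac12\nabla_yW_0^\hbar$. By (2.3),

$$\|P'-P\|_{H^1\to H^{-1}}\le C\sqrt{n\hbar}=C\sqrt{c_*}\,\tau^{-1/2},$$

with $C$ independent of $c_*$. For small $c_*$, (A.10) therefore holds for $P'$ with constant $c_0/2$. Apply it to $e^{\tau\psi}\mathsf mv$ times a cutoff supported in $\{|x|<\varrho\}$ and equal to one on $\{|x|\le\varrho/2\}$. The commutator with the cutoff is supported in the annulus, and the lemma follows. ∎

### A.3 Crossing a timelike plane

Call a solution of (2.4) on $B(x_0,R)$ *normalized* if $\sup_t\|u(t)\|_{H^1}\le1$. Let $\Gamma_s$ denote convolution in time with the $N(0,s)$ density. It preserves normalized solutions. Norms in a chart and in the original variables agree up to powers of $\tau$. In the next statement we use the original norms.

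**Lemma 3.** *There are $\delta,c>0$ such that the following holds for large $n$, in every chart and for every $|\beta|\le\beta_0$. If $u$ is normalized and*

$$\|u(t)\|_{H^1(\{x\in B_1:\ x_1+\beta t<-\delta\})}\le e^{-2\tau}\quad\text{for }|t|<3,$$

*then $\|(\Gamma_{1/(3\tau)}u)(0)\|_{H^1(B_\delta)}\le e^{-c\tau}$.*

**Proof.** Put $\psi_0(t)=-\beta t-t^2/2$. Let $\varphi_j$ be the orthonormal Hermite functions with $\varphi_0\propto e^{-\tau t^2/2}$ and $(\tau t-\partial_t)\varphi_j=\sqrt{2\tau(j+1)}\,\varphi_{j+1}$. Define

$$v_j(x)=q^j\int u(t,x)e^{\tau\psi_0(t)}\varphi_j(t)\,dt.$$

Integration by parts in (2.4) gives

$$\tau^{-2}\operatorname{div}(\gamma a\nabla v)=\gamma(\beta+S_\infty)^2v,\qquad(S_\infty v)_j=q^{-1}\sqrt{2(j+1)/\tau}\,v_{j+1}.$$

Let $j_*=\lfloor\eta\tau\rfloor$. Define $S$ by replacing $j+1$ under this square root with $\min\{j+1,(2j_*-j-1)_+\}$. Then $\|\beta+S\|\le q\beta_1$ and $\|[S^*,S]\|\le2/(q^2\tau)$. So $T=(\beta+S)^2$ satisfies (A.9), because $\|[T^*,T]\|\le4\|\beta+S\|^2\|[S^*,S]\|$.

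The error $F=((\beta+S_\infty)^2-T)v$ involves only the $v_j$ with $j>j_*$. By Parseval's identity,

$$|F(x)|\lesssim q^{\eta\tau}\|e^{\tau\psi_0}u(\cdot,x)\|_{L^2(\mathbb R)}.$$

We next bound the weight for $x\in B_\varrho$. It satisfies $\psi_0+\psi\le1$ everywhere, and $\psi_0+\psi\le-|t|/3$ for $|t|\ge3$. If $s=x_1+\beta t\ge-\delta$, the inequality $\beta_0^2t^2\ge x_1^2-2sx_1$ gives

$$\psi_0+\psi\le-s(1-x_1/\beta_0^2)-\sigma|x|^2/2\le2\delta-\sigma|x|^2/2.$$

On the remaining region $u$ is small by hypothesis. Hence the $L^2$ norm of $e^{\tau(\psi_0+\psi)}(|u|+|\nabla u|)$ is $\lesssim e^{2\delta\tau}$ on $\mathbb R\times B_\varrho$. On $\mathbb R\times(B_\varrho\setminus B_{\varrho/2})$ it is $\lesssim e^{(2\delta-\sigma\varrho^2/8)\tau}$.

Take $\delta<\varrho/2$, and note that $\psi\ge-2\delta$ on $B_\delta$. Put $2c_1=\min\{\sigma\varrho^2/8,\eta\ln(1/q)\}$. The weight bounds and Lemma 2 give

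$$\|e^{\tau\psi_0}u\|_{L^2(\mathbb R;H^1(B_\delta))}\lesssim e^{4\delta\tau},\qquad\|v\|_{H^1(B_\delta)}\lesssim e^{(4\delta-2c_1)\tau}. \tag{A.13}$$

Consider the entire $H^1(B_\delta)$-valued function

$$\Phi(z)=\int e^{-\tau(zt+t^2)}u(t)\,dt,$$

which is bounded on vertical strips. On the lines $\operatorname{Re}z=0$ and $\operatorname{Re}z=\beta$, and hence between them, $\|\Phi\|\lesssim e^{4\delta\tau}$.

The $j$th Hermite coefficient of $e^{-i\tau\xi t-\tau t^2/2}$ has modulus at most $(\tau\xi^2/2)^{j/2}/\sqrt{j!}$. Therefore

$$\|\Phi(\beta+i\xi)\|\le e^{\tau\xi^2/(4q^2)}\|v\|_{H^1(B_\delta)}\lesssim e^{(4\delta-c_1)\tau}\quad\text{for }|\xi|\le2\xi_0,$$

where $\xi_0=q\sqrt{c_1}$.

Let $0<\kappa\le1/2$ and $|\xi|\le\xi_0$. If $\beta\ne0$, the harmonic measure of this segment in the strip, seen from $\kappa\beta+i\xi$, is at least

$$\int_{-\xi_0}^{\xi_0}\frac{\sin\pi\kappa}{2(\cosh\pi s+\cos\pi\kappa)}\,ds\ge c'\kappa.$$

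The two-constants theorem gives $\|\Phi(\kappa\beta+i\xi)\|\lesssim e^{(4\delta-c_2\kappa)\tau}$, with $c_2\in(0,c_1]$ independent of $\beta,\kappa,\delta$. For $\beta=0$ this bound is immediate.

Finally, integrating along $z=\kappa\beta+i\xi$,

$$(\Gamma_{1/(3\tau)}u)(0)=\frac{\sqrt3\,\tau}{2\pi}\int e^{\tau z^2/2}\Phi(z)\,d\xi.$$

Its norm is $\lesssim e^{(4\delta+\kappa^2/2)\tau}(e^{-c_2\kappa\tau}+e^{-\xi_0^2\tau/2})$. Choose $\kappa=\min\{c_2,\xi_0/2,1/2\}$, and then choose $\delta$ small. ∎

### A.4 Completion of the proof

Let $u$ be normalized and vanish on $(-R,R)\times B(x_0,\epsilon)$. In the original variables put

$$\Psi(t,x)=\mathsf d(x_0,x)+\beta_0\sqrt{t^2+\epsilon^2},\qquad[u]_\lambda=\sup_t\|u(t)\|_{H^1(\{\Psi(t,\cdot)<\lambda\})}.$$

Set $s_n=r_n^2/(3\tau_n)$. We claim that, for large $n$ and $0\le s\le\sum_{k>n}s_k$,

$$[\Gamma_su]_\lambda\le e^{-2\tau_n}\quad\Longrightarrow\quad[\Gamma_{s+s_n}u]_{\lambda'}\le e^{-c\tau_n/2}, \tag{A.14}$$

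where $\lambda'=\min\{\lambda+\delta r_n/2,\ \beta_0^2R\}$.

Only times $|t|\le\beta_0R$ are involved. For those times the norm on $B(x_0,\epsilon)$ is at most the Gaussian tail

$$2\exp\{-(1-\beta_0)^2R^2/(2(s+s_n))\}\le e^{-c\tau_n},$$

because $s+s_n=o(1/\tau_n)$.

Now let $\Psi(t_*,x_*)<\lambda'$ and $\mathsf d(x_0,x_*)\ge\epsilon$. The distance has unit gradient, so there is a chart at this point in which

$$\Psi=\Psi(t_*,x_*)+r_n(x_1+\beta t)+O(r_n^2),\qquad|\beta|\le\beta_0.$$

For large $n$, the region in the hypothesis of Lemma 3 lies in $\{\Psi<\lambda\}$. That lemma, applied to $\Gamma_su$, bounds $\Gamma_{s+s_n}u(t_*)$ by $e^{-c\tau_n}$ on a ball about $x_*$ of radius comparable to $r_n$. Covering each time slice by $O(r_n^{-d})$ such balls proves (A.14).

Choose an integer $m$ with $2\tau_{n-m}\le c\tau_n/2$ for all large $n$. Given a large $n_0$, the divergence of $\sum_jr_{n_0+jm}$ provides $j_1$ with

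$$\frac\delta2\sum_{j=1}^{j_1}r_{n_0+jm}\ge\beta_0^2R.$$

Start with $s=\lambda=0$, where the hypothesis of (A.14) is empty. Apply (A.14) successively at $n=n_0+j_1m,\dots,n_0+m$. We obtain

$$[\Gamma_su]_{\beta_0^2R}\le e^{-2\tau_{n_0}}\quad\text{for some }s\le\sum_{k>n_0}s_k.$$

Letting $n_0\to\infty$ shows that $u(0)=0$ on $B(x_0,\beta_0^2R-\epsilon)$. We may decrease $\epsilon$ and take $\beta_0$ arbitrarily close to one, so $u(0)=0$ on $B(x_0,R)$. The only null set excluded was that of Lemma 1, which depends on neither $a$ nor $W_0$. This proves Theorem 1. ∎
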